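# Unbiased Quantization at Every Bit Width without Shared Randomness: An Integral Test for the Error Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), a device fixes its bit width before stochastic quantization, although the number of bits that arrive by the deadline is known only afterwards. We ask whether one stream can be decoded without bias at every width, and at what cost. We consider blocks of $n$ weights, $nq$ bits at width $q$, and no randomness shared with the decoder. Let $e_q$ be the largest coordinate error in units of $2^{-q}$. For nondecreasing $\psi\ge0$, we prove that $\mathbb E[e_q^2\exp\psi(e_q)]$ can be bounded uniformly over all inputs and widths if and only if $\int_1^\infty\psi(t)t^{-n-1}dt<\infty$. Thus, every moment can keep its fixed-width order, while sub-Gaussian tails are attainable exactly when $n\ge3$. For fixed $n$ and $0<\alpha<\infty$, and widths $1,\dots,m$, the best scale for a tail of order $\exp(-t^\alpha)$ is $\Theta(1)$, $\Theta((\log m)^{1/n})$, or $\Theta(m^{1/(2n)-1/(2\alpha)})$, according as $\alpha<n$, $\alpha=n$, or $\alpha>n$. For single weights, six extra bits suffice to match the worst-case variance of the standard quantizer, and one is necessary as the width grows.**

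***Index Terms*—Federated learning, stochastic quantization, successive refinement, unbiased estimation, lower bounds.**

## I. Introduction

Federated learning (FL) trains a model from updates computed on edge devices [1]. To save uplink resources, the updates are often quantized stochastically [2], [3]. The resulting errors have mean zero, so they average out across devices and rounds.

Over a wireless link, the bit width must also fit the channel. Li *et al.* [4] optimize it jointly with scheduling and bandwidth allocation in asynchronous FL. They observe that outdated channel state information (CSI) can make the selected payload take longer than planned, and suggest a conservative channel estimate.

This difficulty arises because the width is chosen before transmission. A device could instead transmit until the deadline and let the server decode whatever has arrived. The estimate must then be unbiased wherever the stream is cut.

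### A. Related Works

Bit widths are optimized for synchronous FL in [5], [6], and quantized asynchronous FL is analyzed in [4], [7]. Unbiased quantization has also been studied in its own right. Ben Basat *et al.* [8] prove that stochastic rounding is the optimal unbiased one-bit scheme without shared randomness, and quantify the gain from shared bits. Recent works treat minimax one-bit compression [9] and rotated vector quantization [10], using shared randomness. In all these works, the message length is set before encoding.

Successive refinement [11] controls distortion at several rates, but does not require unbiasedness for each input. Trimmable gradient packets [12] remain useful after the network shortens them. With a shared random number, subtractive dithering [13] is unbiased at every width, as recalled in Section II-C. However, the quantizer of [4] uses only randomness private to the device.

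Our construction uses inverse-probability weighting [14], as in unbiased multilevel estimation [15]. Sampling one binary digit of a number appears in [16]–[18]. In particular, Zukerman *et al.* [18] remove compression bias by sampling a refinement level. These are the closest techniques to ours, and they produce one estimate from a complete message. Our main lower bound uses a log-determinant potential, a familiar tool in linear bandits [19].

### B. Motivations and Contributions

Without shared randomness, every random choice that the decoder needs must occupy part of the stream. A choice made to remove bias at one width still occupies space at all later widths. We are not aware of a published result determining which error tails survive this accumulation. Our contributions, all for unbiased streams without shared randomness, are as follows.

- For every block length, we characterize the attainable error tails at unbounded depth by an integral test.
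- For fixed block length and tail exponent, we determine the optimal growth of the error scale with the number of widths, including the critical case.
- For single weights, we attain variance at most $4^{5-q}$ at every width $q$. If unbiasedness is required only at large widths, the asymptotic cost in worst-case mean absolute error is exactly one bit, as an infimum.

Section II describes the model. Section III states the main results and the lower-bound tools. Section IV constructs the quantizers, Section V returns to wireless FL, and Section VI concludes.

**TABLE I: Main Notations**

| Notation | Definition |
|---|---|
| $n$ | Number of weights encoded together |
| $q$, $m$ | Bit width and largest supported width |
| $V_q$ | First $nq$ bits of the stream |
| $\hat x_q=r(V_q)$ | Estimate at width $q$ |
| $e_q$ | Error in units of $2^{-q}$ |
| $h_\pi$, $p_\pi$ | Header length and probability of mode $\pi$ |

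## II. System Model

### A. Model Quantization

Fix a round and a device whose update has $J$ weights. As in [4], the device sends their signs and the endpoints of a range containing their magnitudes. After an affine rescaling, each magnitude is a number $x\in[0,1]$.

The standard quantizer $\mathcal Q_q$ rounds $x$ to one of the two neighboring multiples of $1/(2^q-1)$, with mean $x$. Its error never exceeds $2\cdot2^{-q}$, and

$$\sup_x\operatorname{Var}\mathcal Q_q(x)=\frac1{4(2^q-1)^2},\qquad \sup_x\mathbb E|\mathcal Q_q(x)-x|=\frac1{2(2^q-1)}.\tag{1}$$

### B. Progressive Quantization

We allow joint encoding of a block $x\in[0,1]^n$. The format of [4] corresponds to $n=1$. A *plane* is an element of $\{0,1\}^n$, and a *word of length $q$* is a sequence of $q$ planes.

**Definition 1.** A *progressive quantizer of depth* $m\in\mathbb N\cup\{\infty\}$ consists of a randomized encoder and a deterministic decoder $r$. Given $x$, the encoder draws a stream of $m$ planes from a law $\mathbb P_x$ that is Borel in $x$. From the first $q$ planes $V_q$, the decoder outputs $\hat x_q=r(V_q)\in\mathbb R^n$. The quantizer is *unbiased at width $q$* if $\mathbb E_x\hat x_q=x$ for all $x$. It is *unbiased* if this holds at every width.

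We call $r(v)$ the *label* of the word $v$. Throughout, $\|\cdot\|$ is the maximum norm, and

$$e_q=2^q\|\hat x_q-x\|.\tag{2}$$

A factor $\lambda$ in $e_q$ therefore corresponds to $\log_2\lambda$ extra bits per weight.

### C. Role of Randomness

The quantizers $\mathcal Q_q$ are not prefixes of one stream. Indeed, $\mathcal Q_2$ has four distinct labels, so it sends a single word when $x=1/3$. For that input, $\mathcal Q_1$ needs a random first bit.

Requantizing the residual is also costly. After rounding with step $D$, the residual ranges over an interval of length $2D$, so each stage loses a bit.

Shared randomness removes the difficulty. If both sides know a uniform $U\in[0,1)$, the device can send the binary digits of $(x+U)/2$. The server doubles the midpoint of the received dyadic interval and subtracts $U$. The error is uniform on $[-2^{-q},2^{-q}]$. Definition 1 excludes this resource.

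## III. Problem Formulation and Error Analysis

### A. Problem Formulation

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Our first problem is to decide whether an unbiased quantizer of infinite depth can satisfy

$$\mathbf{P1}:\qquad \mathbb E_x\big[e_q^2\exp\psi(e_q)\big]\le A\quad\text{for all }x,q,\tag{3}$$

for some finite $A\ge1$. The case $\psi=0$ asks for the variance order in (1).

For finite depth and $0<\alpha<\infty$, our second problem is to evaluate

$$\mathbf{P2}:\qquad \Lambda_\alpha(n,m)=\inf\Big\{\lambda\ge1:\ \mathbb E_x\exp\big((e_q/\lambda)^\alpha\big)\le2\ \text{ for all }x,\ q\le m\Big\},\tag{4}$$

where the infimum also ranges over unbiased quantizers of depth $m$. The cases $\alpha=1$ and $\alpha=2$ are the sub-exponential and sub-Gaussian scales used in concentration bounds. For a single known width, the standard quantizer has $\lambda=O(1)$ for every fixed $\alpha$.

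### B. Main Results

**Theorem 1.** *For every $n\ge1$ and nondecreasing $\psi\ge0$, an unbiased progressive quantizer of infinite depth satisfies (3) for some finite $A$ if and only if*

$$\int_1^\infty\frac{\psi(t)}{t^{n+1}}\,dt<\infty.\tag{5}$$

*Proof:* See Appendix D.

Taking $\psi(t)=\sqrt t$ shows that one stream can bound every moment of $e_q$ uniformly. For $n=1$, tails of order $\exp(-t/\ln^2t)$ are attainable, but those of order $\exp(-t/\ln t)$ are not. Uniformly sub-Gaussian errors are attainable exactly when $n\ge3$.

When (5) fails for a power $\psi$, the cost grows with the depth as follows.

**Theorem 2.** *Fix $n\ge1$ and $0<\alpha<\infty$. For $m\ge2$, with constants depending only on $n$ and $\alpha$,*

$$\Lambda_\alpha(n,m)=\begin{cases}\Theta(1),&\alpha<n,\\[2pt] \Theta\big((\log m)^{1/n}\big),&\alpha=n,\\[2pt] \Theta\big(m^{\frac1{2n}-\frac1{2\alpha}}\big),&\alpha>n.\end{cases}\tag{6}$$

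*Proof:* See Appendix D.

For single weights and low moments, we obtain explicit constants.

**Theorem 3.** *Consider progressive quantizers of infinite depth with $n=1$.*

*(a) If the quantizer is unbiased at all sufficiently large widths, then $\liminf_{q\to\infty}\sup_x\mathbb E_xe_q\ge1$. Consequently, $\liminf_{q\to\infty}4^q\sup_x\operatorname{Var}_x\hat x_q\ge1$.*

*(b) For every $\varepsilon>0$, there is a quantizer that, at all sufficiently large widths, is unbiased and satisfies $\sup_x\mathbb E_xe_q\le1+\varepsilon$.*

*(c) There is an unbiased quantizer with $\operatorname{Var}_x\hat x_q\le4^{5-q}$ for all $x$ and all $q\ge1$.*

*Proof:* See Appendix E.

The corresponding limits in (1) are $1/2$ and $1/4$. Hence part (a) forces a loss of one bit in both measures, and part (b) shows that this is sharp for the mean absolute error.

### C. Lower-Bound Analysis

The following lemma shows that an unbiased stream cannot stay close to its input over many widths with overwhelming probability. The permitted distance may depend on the initial part of the stream.

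**Lemma 1.** *Let $A,t\ge1$, and let $R,l_0$ be positive integers. Set*

$$W=16R,\qquad w=8R+4+\lceil\log_2t\rceil,\qquad l_j=l_0+jw\quad(0\le j\le W).$$

*Suppose that a quantizer is unbiased, with $\sup_x\mathbb E_xe_{l_j}^2\le A$, at these widths. Give each word of length $l_0$ a radius $\rho\in\{0\}\cup[1,t]$, so that the average of $(4\rho)^n$ over these words is at most $R$. Let $\mathcal E$ be the event that $e_{l_j}\ge\rho(V_{l_0})$ for some $j$, and let*

$$\epsilon=\frac{2^{-32R-26}}{At^2(80nR)^3}.\tag{7}$$

*Then $\{x:\mathbb P_x(\mathcal E)\le\epsilon\}$ has volume less than $1/2$.*

*Proof:* See Appendix A.

A constant radius limits $\psi$ at one scale. Variable radii show that different scales compete for the same words, which produces the integral in (5).

**Proposition 1.** *There is a constant $C$, depending only on $n$, such that every unbiased quantizer of depth $m$ satisfying (3) has the following properties.*

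*(a) If $t\ge1$ and $Ct^{2n}\le m$, then $\psi(t)\le C(t^n+\ln A)$.*

*(b) If $1\le t_0\le T$ are powers of two and $CT^{4n}\le m$, then*

$$\sum_{t\in\{t_0,2t_0,4t_0,\dots,T\}}\frac{\psi(t)}{t^n}\le C\Big(1+\frac{\ln A}{t_0^n}\Big).\tag{8}$$

*Proof:* See Appendix B.

## IV. Design of Progressive Quantizers

The encoder randomly chooses an order in which to send the binary digits of $x$. Some orders keep one digit ahead of its turn, and the decoder uses that digit to cancel truncation bias. An early digit need not be sent again. It therefore delays the stream by only one plane, however often this step is repeated.

### A. Transmission Modes

Fix a binary expansion $x=\sum_{j\ge1}2^{-j}d_j$ with $d_j\in\{0,1\}^n$. Write $\tfrac12$ also for the constant vector, and define the midpoints

$$\bar x_\ell=\tfrac12+\sum_{j\le\ell}2^{-j}\big(d_j-\tfrac12\big).$$

Both $x$ and every $\bar x_{\ell'}$ with $\ell'\ge\ell$ lie within $2^{-\ell-1}$ of $\bar x_\ell$.

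Let $Z_N$ be a random plane with mean $\sum_{j>N}2^{N-j}d_j$. Then

$$x=\bar x_N+2^{-N}\,\mathbb E\big[Z_N-\tfrac12\big].\tag{9}$$

We use three kinds of modes.

*1) Natural Mode:* Send $d_1,d_2,\dots$. This mode is denoted by $0$.

*2) Periodic Mode $(L,i)$:* Send the digits so that, for each $\ell\ge0$, the first $\ell+1$ planes consist of $d_1,\dots,d_\ell$ and one *extra* plane $d_j$. Here $j$ is the least integer above $\ell$ that is congruent to $i$ modulo $L$. These sets are nested: the next plane is $d_{\ell+1}$ if $j>\ell+1$, and $d_{j+L}$ otherwise.

*3) Remainder Mode $N$:* Send $Z_N,d_1,d_2,\dots$. Its extra plane is $Z_N$.

A design lists modes $\pi$ with probabilities $p_\pi>0$ and header lengths $h_\pi\ge h_0$, measured in planes. By Kraft's theorem for countable codes [20], prefix-free headers exist whenever $\sum_\pi2^{-nh_\pi}\le1$. The stream consists of $Z_0$, the header of a random mode, and the planes of that mode.

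### B. Unbiased Decoding

At width $q$, set

$$\ell_0=q-h_0-1,\qquad \ell_\pi=\max\{q-h_\pi-2,0\}\quad(\pi\ne0).$$

Mode $\pi$ has delivered its first $\ell_\pi$ digits. A mode $\pi\ne0$ is *active* if $q\ge h_\pi+2$, in which case it has also delivered its extra plane.

An *assignment* selects an active remainder mode $N\ge\ell_0$ and, for each $\ell_0<j\le N$, an active periodic mode whose extra plane is $d_j$. It depends only on $q$. Define the corrections

$$\gamma_\pi=\begin{cases}\sum_{\sigma\ne0}p_\sigma(\bar x_{\ell_0}-\bar x_{\ell_\sigma}),&\pi=0,\\ 2^{-j}(d_j-\frac12),&\pi\text{ is selected for }d_j,\\ 2^{-N}(Z_N-\frac12),&\pi\text{ is the selected remainder mode},\\ 0,&\text{otherwise}.\end{cases}$$

In mode $\pi$, the decoder outputs

$$\hat x_q=\bar x_{\ell_\pi}+\gamma_\pi/p_\pi.\tag{10}$$

This is computable from $V_q$. In particular, all inactive modes output $\frac12$, so their headers need not be complete.

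**Lemma 2.** *At any width with an assignment, (10) is unbiased. Moreover, for $\pi\ne0$,*

$$2^q\|\bar x_{\ell_0}-x\|\le2^{h_0},\quad 2^q\|\bar x_{\ell_\pi}-x\|\le2^{h_\pi+1},\quad 2^q\|\gamma_0\|\le\sum_{\sigma\ne0}p_\sigma2^{h_\sigma+1}.\tag{11}$$

*Proof:* We have $\sum_\pi p_\pi\bar x_{\ell_\pi}+\gamma_0=\bar x_{\ell_0}$. The periodic corrections sum to $\bar x_N-\bar x_{\ell_0}$, and the remainder correction has mean $x-\bar x_N$ by (9). The bounds follow from the midpoint estimate and $q-\ell_\pi\le h_\pi+2$. ∎

**Algorithm 1: Progressive Unbiased Quantization**

1. The device sends $Z_0$.
2. It independently draws $\pi$ with probability $p_\pi$ and sends its header.
3. It sends the planes of mode $\pi$ until transmission stops at width $q$.
4. The server outputs $Z_0$ if no mode of the design is active at width $q$, and (10) otherwise.

### C. Choice of Modes

The next lemma groups modes into classes with doubly exponentially small probabilities. The header lengths remain free and determine the error tail.

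**Lemma 3.** *Let $b\in\mathbb N\cup\{\infty\}$. Suppose that the integers $1\le h_0\le h_1\le\cdots$ satisfy $h_a\le h_0+2a$ and*

$$2^{-nh_0}+\sum_{a=1}^b2^{a+3-nh_a}\le1.\tag{12}$$

*Then there is an unbiased quantizer of depth $4^b$ that selects class $a\ge1$ with probability $P_a=2^{a-3-2^{a-1}}$, and class $0$ otherwise. In each class $a\ge0$, it satisfies $e_q\le66\cdot2^{h_a}$ for all inputs and widths.*

*Proof:* See Appendix C.

## V. Implications for Wireless Federated Learning

Let each device $k$ in a scheduled set $\mathcal K$ encode every weight by Theorem 3(c). It sends its signs and range first, followed by one bit of every weight at a time. Let $\delta_k$ be its range length, and let $q_k$ be the width completed by the deadline.

**Corollary 1.** *Suppose that every $q_k\ge1$. Suppose also that the devices' random seeds are mutually independent, and independent of the updates, ranges, schedule, and widths. Conditioned on these quantities, the average decoded update is unbiased, and its mean squared Euclidean error is at most*

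$$\frac{J}{|\mathcal K|^2}\sum_{k\in\mathcal K}\delta_k^2\,4^{5-q_k}.$$

*Proof:* Apply Theorem 3(c) to each weight. Errors of different devices are independent and centered, so their variances add. ∎

The quantizer uses no CSI. Nevertheless, for $q_k>6$, its variance bound is below that of the standard quantizer with $q_k-6$ bits. Table II summarizes the costs for single weights.

**TABLE II: Extra Bits per Weight Relative to a Known Width ($n=1$)**

| Worst-case criterion | Unbiased widths | Extra bits |
|---|---|---|
| Mean absolute error, as $q\to\infty$ | All large $q$ | $1$ (infimum) |
| Variance | All $q\ge1$ | Between $1$ and $6$ |
| Sub-exponential scale | $1,\dots,m$ | $\log_2\log m+O(1)$ |
| Sub-Gaussian scale | $1,\dots,m$ | $\frac14\log_2m+O(1)$ |

These results are analytical, and we report no training experiments. Our lower bounds concern fixed block length and growing depth. If one block contains far more weights than there are widths, sending a finite dither of the kind in [8] is inexpensive and is likely the better practical choice.

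## VI. Conclusion

We studied stochastic quantization when the bit width is determined after encoding. Without shared randomness, exact unbiasedness at every width costs only a constant factor in each moment of the error. The attainable tails are characterized by (5), and the finite-depth cost of each tail exponent is given by (6). The exact variance penalty for a single weight remains open between one and six bits.

## Appendix A: Proof of Lemma 1

Suppose that $G=\{x:\mathbb P_x(\mathcal E)\le\epsilon\}$ has volume at least $1/2$. Put

$$\Gamma=5nW=80nR,\qquad \beta=2\sqrt{A\epsilon}=\frac{2^{-16R-12}}{t\,\Gamma^{3/2}}.$$

For a word $v$ of length at least $l_0$, let $\rho(v)$ be the radius of its length-$l_0$ prefix. Let $r_j(v)$ be the label of its length-$l_j$ prefix. Define $H(x)$ as the set of words of length $l_W$ such that

$$2^{l_j}\|r_j(v)-x\|<\rho(v)\qquad(0\le j\le W).$$

The condition at $j=W$ gives $\int|H(x)|\,dx\le R$.

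For $x\in G$, let $\mu_x$ be the law of $V_{l_W}$ conditioned on $\mathcal E^c$. It is supported on $H(x)$. Unbiasedness and the Cauchy–Schwarz inequality give

$$2^{l_j}\Big\|\sum_v\mu_x(v)r_j(v)-x\Big\|\le\frac{\sqrt{A\epsilon}}{1-\epsilon}\le\beta.\tag{13}$$

*1) Selecting a Width:* For $x\in G$ and $j<W$, let $U_j$ be the $|H(x)|\times n$ matrix with rows $2^{l_j}(r_{j+1}(v)-r_j(v))$. Its entries have magnitude at most $2t$. Set

$$\Sigma_j=\beta^2I+\sum_{i<j}U_iU_i^{\mathsf T},\qquad D_j(x)=\ln\frac{\det\Sigma_{j+1}}{\det\Sigma_j}\ge0.$$

The diagonal entries of $\Sigma_W$ are at most $\Gamma t^2$. Hadamard's inequality therefore yields

$$\sum_{j<W}D_j(x)\le|H(x)|\ln(\Gamma t^2/\beta^2).$$

Since $W=16R$, some $j$ satisfies $\int_GD_j\le\frac1{16}\ln(\Gamma t^2/\beta^2)$. Fix this $j$ and put $q=l_j$. By Markov's inequality, after discarding a subset of $G$ of volume at most $1/8$,

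$$\exp D_j(x)\le\sqrt\Gamma\,t/\beta.\tag{14}$$

*2) Comparing Inputs:* Let $S(x)$ be the set of length-$q$ prefixes of words in $H(x)$. Take retained inputs $x,x'$ with $S(x)=S(x')$. For each prefix, move its $\mu_{x'}$-mass to one extension in $H(x)$. This defines a probability vector $\mu$ on $H(x)$.

The labels $r_0,\dots,r_j$ depend only on the prefix. Hence (13) holds for $\mu$ and $x'$ at these indices. For the matrices of $x$, it follows that $\|U_i^{\mathsf T}\mu\|\le2\beta$ when $i<j$. Thus $\mu^{\mathsf T}\Sigma_j\mu\le\Gamma\beta^2$.

All eigenvalues of $\Sigma_j^{-1/2}\Sigma_{j+1}\Sigma_j^{-1/2}$ are at least one, so the largest is at most their product. By (14),

$$\|U_j^{\mathsf T}\mu\|^2\le\mu^{\mathsf T}\Sigma_{j+1}\mu\le\Gamma\beta^2\exp D_j(x)\le\Gamma^{3/2}t\beta=2^{-16R-12}.$$

The $\mu$-average of $r_{j+1}$ is within $t2^{-q-w}$ of $x$, and that of $r_j$ is within $\beta2^{-q}$ of $x'$. Therefore,

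$$2^q\|x-x'\|\le t2^{-w}+\beta+2^{-8R-6}<2^{-8R-3}.\tag{15}$$

*3) Counting:* Partition $[0,1]^n$ into $2^{nq}$ cubes of side $2^{-q}$. A word $v$ of length $q$ is a *candidate* for a cube if its label is at distance less than $\rho(v)2^{-q}$ from it.

A word with $\rho=0$ is never a candidate. Any other word is a candidate for at most $(2\rho+2)^n\le(4\rho)^n$ cubes. A cube thus has at most $R$ candidates on average. Discard the cubes with more than $8R$ candidates, whose total volume is at most $1/8$.

The retained inputs have volume at least $1/4$. Each $S(x)$ is a set of candidates for the cube containing $x$, so these inputs give at most $2^{nq+8R}$ distinct sets. By (15), their volume is less than

$$2^{nq+8R}\big(2^{-8R-2-q}\big)^n\le\tfrac14,$$

which is a contradiction. ∎

## Appendix B: Proof of Proposition 1

Constants in this proof depend only on $n$. By (3) and (7),

$$\mathbb P_x(e_q\ge t)\le A\exp(-\psi(t))\quad(t\ge1),\qquad \ln(1/\epsilon)=O(R+\ln(At)).\tag{16}$$

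*Part (a).* Apply Lemma 1 with $l_0=1$, $\rho\equiv t$, and $R=\lceil(4t)^n\rceil$. This requires depth $O(t^{2n})$. Some $x$ then satisfies

$$\epsilon<\mathbb P_x(\mathcal E)\le(W+1)A\exp(-\psi(t)).$$

Taking logarithms proves (a).

*Part (b).* For a word $v$, write $v_l$ for its prefix of length $l$. Let $\kappa(v)$ be the least $s\in\{1,2,4,\dots\}$ such that

$$2^l\|r(v_{l+1})-r(v_l)\|\le s\qquad(1\le l<|v|).$$

This quantity is nondecreasing along a stream.

*1) Selecting a Range of Widths:* Choose an integer $M=O(T^{2n})$ that is at least $Ww+\log_2T$ whenever Lemma 1 is used with $R\le1+(24T)^n$ and radius bound at most $6T$. Consider $8T(2T)^n$ consecutive ranges of widths, each of length $M$. They fit within depth $O(T^{4n})$.

For a range $[q_0,q_1]$, call a word $v$ of length $q_1$ *changing* if $\kappa(v_{q_0})\le2T$ and $\kappa(v)>\kappa(v_{q_0})$. Any stream is changing in at most $\log_2T+2\le2T$ ranges. Averaging uniformly over all streams, we find a range in which the fraction of changing words is at most $\frac14(2T)^{-n}$.

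Fix this range. Let $B$ be the set of inputs within $T2^{-q_1}$ of the label of a changing word. Its volume is at most $1/4$. Let $c_s$ be the fraction of words of length $q_0$ with $\kappa=s$, so that $\sum_sc_s=1$.

*2) Bounding One Scale:* Fix a power of two $t\le T$. For words of length $l_0=q_0$, set $\rho=3\kappa$ if $\kappa\le2t$, and $\rho=0$ otherwise. Lemma 1 applies with $6t$ in place of $t$ and

$$R=1+\Big\lfloor12^n\sum_{s\le2t}c_ss^n\Big\rfloor.$$

Let $N_t(x)$ count the words of length $q_0$ whose labels are within $t2^{-q_0}$ of $x$. Its integral is at most $(2t)^n$. Hence the inputs with $x\notin B$ and $N_t(x)\le4(2t)^n$ have volume at least $1/2$. Fix such an input.

Suppose that $\kappa(V_{q_0})=s\le2t$ and $e_{q_1}<t$. Since $x\notin B$, we also have $\kappa(V_{q_1})=s$. For $q_0\le l\le q_1-\log_2T$, summing the label increments gives

$$e_l<2s+2^{l-q_1}t\le3s.$$

Thus $\mathcal E$ requires $e_{q_1}\ge t$ or $\kappa(V_{q_0})>2t$.

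If $\kappa(v)>2t$, some prefix of $v$ has normalized error above $t$, because otherwise every normalized increment would be at most $3t/2$. By (16), each such word has probability at most $A\exp(-\psi(t))$. At most $N_t(x)$ of them have $e_{q_0}<t$. Adding the events $e_{q_0}\ge t$ and $e_{q_1}\ge t$, we obtain

$$\mathbb P_x(\mathcal E)\le\big(2+4(2t)^n\big)A\exp(-\psi(t)).$$

By Lemma 1, the right-hand side exceeds $\epsilon$. Therefore,

$$\psi(t)=O\Big(\sum_{s\le2t}c_ss^n+\ln(2t)+\ln A\Big).\tag{17}$$

*3) Summing the Scales:* The same numbers $c_s$ serve for every $t\le T$. With $s$ and $t$ ranging over powers of two,

$$\sum_tt^{-n}\sum_{s\le2t}c_ss^n\le\sum_sc_s\sum_{t\ge s/2}(s/t)^n\le2^{n+1}.$$

Multiplying (17) by $t^{-n}$ and summing over $t_0\le t\le T$ proves (8). ∎

## Appendix C: Proof of Lemma 3

Class $0$ is the natural mode. Class $a\ge1$ contains the periodic modes $(2^{a+2},i)$ and the remainder modes $N=i2^{a-1}$, for $1\le i\le2^{a+2}$. Each has header length $h_a$ and probability $2^{-2^{a-1}-6}$. The class probability is $P_a$, and $\sum_{a\ge1}P_a<1/3$. Headers exist by (12).

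For $q\le h_1+1$, the output $Z_0$ is unbiased and $e_q\le2^{h_0+3}$.

For larger $q$, let $a^*$ be the last active class. A mode in an active class $a$ satisfies $\ell_0-2a-1\le\ell_\pi<\ell_0$. Since $2^{a+2}-2a-1\ge2^a$, the extra planes of this class include every $d_{\ell_0+g}$ with $1\le g\le2^a$.

Let $N$ be the multiple of $2^{a^*-1}$ in $(\ell_0+2^{a^*-1},\,\ell_0+2^{a^*}]$. If $a^*<b$, the next class is inactive, so $\ell_0\le2a^*+2\le4^{a^*}$. If $a^*=b$, then $\ell_0\le4^{a^*}$ by the depth limit. In both cases $N\le2\cdot4^{a^*}$, so class $a^*$ contains remainder mode $N$.

Select this mode, and assign $d_{\ell_0+g}$, for $1\le g\le N-\ell_0$, to class $\max\{1,\lceil\log_2g\rceil\}$. Lemma 2 gives unbiasedness.

Every correction assigned to class $a$ has norm at most $2^{-\ell_0-2^{a-1}-1}$. Hence $2^q\|\gamma_\pi\|/p_\pi\le2^{h_0+6}$, and (11) gives $e_q\le66\cdot2^{h_a}$. For the natural mode, $p_0>2/3$ and $\sum_{a\ge1}P_a2^{2a+1}<18$, so (11) gives $e_q\le28\cdot2^{h_0}$. ∎

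## Appendix D: Proofs of Theorems 1 and 2

By monotonicity, (5) is equivalent to $\sum_{h\ge0}2^{-nh}\psi(c2^h)<\infty$ for any fixed $c>0$.

*1) Necessity in Theorem 1:* Take $t_0=1$ and let $T\to\infty$ in (8).

*2) Sufficiency in Theorem 1:* For $a\ge1$, let $\tilde h_a$ be the largest integer $h\in[1,2a]$ with $\psi(66\cdot2^h)\le2^a/4$, or zero if none exists. This sequence is nondecreasing and tends to infinity.

If $\tilde h_a=h<2a$, then $2^a<4\psi(132\cdot2^h)$. Grouping these indices by $h$ gives

$$\sum_{a\ge1}2^{a-n\tilde h_a}\le\sum_{a\ge1}2^{-a}+8\sum_{h\ge0}2^{-nh}\psi(132\cdot2^h)<\infty.$$

By dominated convergence, $h_a=\max\{\tilde h_a,h_0\}$ satisfies (12) with $b=\infty$ once $h_0$ is large. Apply Lemma 3.

For all but finitely many $a$, we have $h_a=\tilde h_a$. Such a class contributes at most $66^2\,16^aP_a\exp(2^a/4)$ to (3). These terms are summable because $(\ln2)/2>1/4$. The remaining classes have uniformly bounded errors. ∎

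*3) Upper Bounds in Theorem 2:* If $\alpha<n$, Theorem 1 with $\psi(t)=t^\alpha$ bounds $\mathbb E_x\exp(e_q^\alpha)$ uniformly. Jensen's inequality then gives (4) with a constant $\lambda$.

If $\alpha\ge n$, take $b=\lceil\log_4m\rceil$ and $h_a=h_0+\lceil a/\alpha\rceil$, with the least $h_0\ge1$ satisfying (12). Then

$$2^{nh_0}=O\Big(\sum_{a=1}^b2^{a(1-n/\alpha)}\Big),$$

so $2^{h_0}$ is at most of the order stated in (6). In class $a$, Lemma 3 gives $e_q\le132\cdot2^{h_0+a/\alpha}$. With $\lambda=132\cdot2^{h_0}\eta^{-1/\alpha}$,

$$\mathbb E_x\exp\big((e_q/\lambda)^\alpha\big)\le\exp(\eta)+\sum_{a\ge1}P_a\exp(\eta2^a).$$

The right-hand side tends to a number below $4/3$ as $\eta\downarrow0$. A small absolute constant $\eta$ therefore suffices.

*4) Lower Bounds in Theorem 2:* Since $\lambda\ge1$, it suffices to consider $\alpha\ge n$ and large $m$. A quantizer feasible in (4) satisfies (3) with $\psi(t)=\frac12(t/\lambda)^\alpha$ and $A=O(\lambda^2)$.

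For $\alpha>n$, put $t=(m/C)^{1/(2n)}$. If $\lambda\ge t$, the claim follows. Otherwise $\ln A=O(t^n)$, and Proposition 1(a) gives $(t/\lambda)^\alpha=O(t^n)$. Hence $\lambda=\Omega(t^{1-n/\alpha})$.

For $\alpha=n$, let $T$ be the largest power of two with $CT^{4n}\le m$. If $\lambda\ge\sqrt T$, the claim follows. Otherwise, let $t_0$ be the least power of two that is at least $\lambda$. The sum in (8) then has $\Omega(\log m)$ terms, each equal to $\frac12\lambda^{-n}$, while its upper bound is $O(1)$. Hence $\lambda^n=\Omega(\log m)$. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* Suppose that the quantizer is unbiased and $\sup_x\mathbb E_xe_q\le\sigma$ along an infinite sequence of widths. We show that $\sigma\ge1$.

Let $X$ be uniform on $[0,1]$, write $p(v\mid x)=\mathbb P_x(V_q=v)$, and put $Y_q=p(V_q\mid X)$. The variables $Y_q$ decrease to a limit $Y$. Along the sequence, summing over the $2^q$ words gives, for all $t,\eta>0$,

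$$\mathbb P(Y_q\le\eta)\le\mathbb P(e_q>t)+2t\eta\le\sigma/t+2t\eta.$$

Letting $q\to\infty$, then $\eta\to0$, and then $t\to\infty$ shows that $Y>0$ almost surely.

The mean errors are summable along the sequence, so $\hat x_q\to X$ almost surely along it. Thus $X$ and $Y$ are almost surely functions of the stream. Lévy's theorem [21] states that conditional expectations of an integrable variable along a filtration converge almost surely to its conditional expectation given the limiting $\sigma$-field. Hence $\phi_q(V_q):=\mathbb E[Y\mid V_q]\to Y$. For any $c>1$, the event

$$F_q=\{\phi_q(V_q)/c\le Y_q\le c\,\phi_q(V_q)\}$$

therefore has probability tending to one.

By unbiasedness, the positive and negative parts of the error have equal means. Every word $v$ thus satisfies

$$p(v\mid x)\,|r(v)-x|\le\tfrac12\sigma2^{-q}.$$

On $F_q\cap\{V_q=v\}$, the input lies in an interval of length $c\sigma2^{-q}/\phi_q(v)$, and $p(v\mid X)\le c\,\phi_q(v)$. This event has probability at most $c^2\sigma2^{-q}$. Summing over $v$ and taking limits gives $1\le c^2\sigma$. Now let $c\downarrow1$. The variance bound follows from the Cauchy–Schwarz inequality.

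*Part (b).* Fix $h\ge2$ and encode $y=(1-2^{1-h})x$. Its first $h$ digits are never all ones. We omit $Z_0$ and let the natural mode send the digits of $y$ without a header, so that $\ell_0=q$.

For each $N\ge1$, remainder mode $N$ sends $h$ ones and then the prefix-free code of $N$ of length $2\lfloor\log_2N\rfloor+1$ [22]. It continues with $Z_N$ and the digits of $y$. Its delay is $o_N=h+2\lfloor\log_2N\rfloor+2$, so it delivers $\max\{q-o_N,0\}$ digits. Give it probability $p_N=2^{-h-N-o_N}$.

For all large $q$, we have $q\ge o_q$. Use (10) with remainder mode $N=q$ and no periodic modes. The proof of Lemma 2 again gives unbiasedness.

The natural midpoint and the remainder correction each contribute at most $1/2$ to $2^q\mathbb E|\hat y_q-y|$. The other midpoints and $\gamma_0$ together contribute at most $\sum_Np_N2^{o_N}=2^{-h}$. After rescaling,

$$\mathbb E_xe_q\le\frac{1+2^{-h}}{1-2^{1-h}},$$

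which tends to one as $h\to\infty$.

*Part (c).* Take $h_0=1$. Class $a\ge1$ consists of the $12a$ periodic modes of period $12a$ and remainder mode $12a$. Each has header length $4a+1$ and probability $p_a=2^{4-12a}$. The Kraft sum is $0.96$, and $p_0>0.949$.

For $q\le6$, the output $Z_0$ has variance at most $1/4\le4^{5-q}$.

For $q\ge7$, we have $\ell_0=q-2$. The last active class satisfies $4a^*+3\le q\le4a^*+6$. Select $N=12a^*$, so that $8a^*-6\le N-q\le8a^*-3$. An active class $a$ holds every $d_j$ with $q-2<j\le q+8a-3$. Assign each required digit to the first class that holds it. Lemma 2 gives unbiasedness.

Within class $a$, the normalized digit corrections $2^q|\gamma_\pi|$ halve successively. They start at $M_1=1$, or at $M_a=2^{9-8a}$ for $a\ge2$. The remainder correction has the same magnitude as the last digit correction, which is at most $M_{a^*}/8$. In each class, these magnitudes therefore sum to at most $2M_a$, and their squares sum to at most $(4/3+1/64)M_a^2<1.35M_a^2$.

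Put $E_a=2^{4a+2}$. By (11), class $a$ contributes at most

$$(12a+1)p_aE_a^2+4E_aM_a+1.35M_a^2/p_a$$

to $\mathbb E_xe_q^2$. For $a=1$, this equals $809.6$. For $a\ge2$, it equals $(12a+119.4)16^{2-a}$, and these terms sum to less than $154$.

Finally, $2^q|\gamma_0|\le\sum_{a\ge1}(12a+1)2^{6-8a}<3.28$. The natural mode thus contributes less than $(2+3.28/0.949)^2<30$. Hence $\mathbb E_xe_q^2<994<4^5$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NeurIPS*, 2017.

[3] S. Zheng, C. Shen, and X. Chen, "Design and analysis of uplink and downlink communications for federated learning," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 7, 2021.

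[4] X. Li, Y. Gao, F. Liang, and C. F. Chiasserini, "Adaptive quantization and device scheduling for asynchronous federated learning over resource-constrained wireless networks," *IEEE Trans. Mobile Comput.*, 2026.

[5] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[6] P. S. Bouzinis, P. D. Diamantoulakis, and G. K. Karagiannidis, "Wireless quantized federated learning: A joint computation and communication design," *IEEE Trans. Commun.*, vol. 71, no. 5, 2023.

[7] T. Ortega and H. Jafarkhani, "Quantized and asynchronous federated learning," *IEEE Trans. Commun.*, vol. 73, no. 4, 2025.

[8] R. Ben Basat, M. Mitzenmacher, and S. Vargaftik, "How to send a real number using a single bit (and some shared randomness)," in *Proc. ICALP*, 2021.

[9] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," 2026, *arXiv:2609.27860*.

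[10] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov, "DASHQuant: Provable quantization with a single randomized Hadamard transform," 2026, *arXiv:2605.13810*.

[11] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

[12] X. Chen, S. Vargaftik, and R. Ben Basat, "When ML training cuts through congestion: Just-in-time gradient compression via packet trimming," in *Proc. HotNets*, 2024.

[13] L. G. Roberts, "Picture coding using pseudo-random noise," *IRE Trans. Inf. Theory*, vol. 8, no. 2, 1962.

[14] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, no. 260, 1952.

[15] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[16] Z.-Q. Luo, "Universal decentralized estimation in a bandwidth constrained sensor network," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

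[17] G. Cormode and I. L. Markov, "Bit-efficient numerical aggregation and stronger privacy for trust in federated analytics," 2021, *arXiv:2108.01521*.

[18] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," in *Proc. ICML*, 2025.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[21] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.

[22] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.
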